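\documentclass[a4paper,fleqn,11pt]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\Tr}{Tr}
\newcommand{\ple}{\preccurlyeq}
\newcommand{\pge}{\succcurlyeq}
\newcommand{\sge}{\succcurlyeq_{\mathrm{s}}}
\newcommand{\dich}{\mathcal{D}}
\newcommand{\orders}{\mathcal{A}}
\newcommand{\RR}{\mathbb{R}}

\title{An elementary proof of the characterization of\\ asymptotic relative submajorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Perry, Vrana and Werner determined the asymptotic spectrum of the semiring of finite dimensional quantum dichotomies $(\rho,\sigma)$ with $\operatorname{supp}\rho\subseteq\operatorname{supp}\sigma$. It consists of $\Tr\sigma$ and the sandwiched R\'enyi quasi-entropies of orders $\alpha\ge1$, and it characterizes an asymptotic variant of relative submajorization. We give a short, self-contained proof of both statements. Up to a polynomial factor, a tensor power of a dichotomy is a sum of linearly many one-dimensional ones, and this reduces the problem to the separation of a point from a convex set in the plane. No form of Strassen's theorem and no large deviation theorem is used, and the data processing inequality is obtained along the way. The proof also bounds the sublinear overhead of an asymptotic transformation of $n$ copies by $O(\sqrt{n\log n})$.
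\end{abstract}

\section{Introduction}

A pair of quantum states, or dichotomy, can be regarded as a resource that is degraded when the same operation acts on both of its members \cite{matsumoto,buscemi,wang}. Relative submajorization \cite{renes} extends this comparison to unnormalized pairs, whose traces record probabilities of success. On large tensor powers it describes pair transformations, and hypothesis testing in particular, in the strong converse regime.

Perry, Vrana and Werner \cite{pvw} solved the asymptotic comparison problem within Strassen's theory of asymptotic spectra \cite{strassen}. They consider pairs $(\rho,\sigma)$ on finite dimensional spaces with $\operatorname{supp}\rho\subseteq\operatorname{supp}\sigma$. These form a semiring under the direct sum and the tensor product, preordered by a variant of relative submajorization. Their main result has two parts (Theorem~4.4, and Theorem~2.2 together with Proposition~3.8, in \cite{pvw}):
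\begin{enumerate}[(i)]
\item the monotone homomorphisms from this semiring to $\RR_{\ge0}$ are exactly $\Tr\sigma$ and the sandwiched quasi-entropies $\Tr\bigl(\sigma^{\frac{1-\alpha}{2\alpha}}\rho\sigma^{\frac{1-\alpha}{2\alpha}}\bigr)^\alpha$ of \cite{muller,wilde} with $\alpha\ge1$;
\item one dichotomy is asymptotically greater than another if and only if each of these functions is at least as large on the first as on the second.
\end{enumerate}
Both parts of their proof rest on a non-constructive generalization of Strassen's theory \cite{vrana}: the first on an extension theorem for monotone homomorphisms, the second on a duality theorem. The later treatment of tuples of states by Bunth and Vrana \cite{bunth} quotes the data processing inequality in place of the extension theorem, but still needs abstract duality. So does every proof of (ii) that we know of; see \cite{fritz,completions} for the present state of the general theory.

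In this paper we prove (i) and (ii) directly (Theorems~\ref{thm:spectrum} and~\ref{thm:asymptotic}). Both come from one observation (Proposition~\ref{prop:decomposition}): there are $O(n)$ one-dimensional dichotomies that each lie below the $n$th power of a given dichotomy, and whose sum lies above it up to a polynomial factor. Consequently a monotone homomorphism is determined by its values on one-dimensional dichotomies, which gives (i). No separate classification for commuting pairs and no limiting argument for singular $\rho$ is needed. The same observation reduces (ii) to one-dimensional targets. After taking logarithms, one-dimensional dichotomies are points of the plane, the monotones are linear functionals, and time sharing produces convex combinations. Separation by a line then does the work of the duality theorem. The resulting transformations are explicit, with overhead $O(\sqrt{n\log n})$ where \cite{pvw} gives $o(n)$.

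Several ingredients have precedents. The evaluation of a homomorphism on one-dimensional pairs follows \cite[Proposition~4.1]{pvw}, and pinching \cite{hayashi} is the link to commuting pairs here as it is there. Deriving data processing from the asymptotic attainability of the sandwiched divergence by measurements is due to Mosonyi and Ogawa \cite{mosonyi}. That two-outcome measurements suffice is known as a consequence of their strong converse theorem (see \cite{testmeasured}). We argue in the opposite order, and obtain this fact first by slicing the likelihood ratio, as is common in information spectrum methods \cite{han}. Splitting powers into few simple summands is in the spirit of the type decompositions of \cite{wigderson}, and combining products with convex duality is a known route to Cram\'er's theorem \cite{cerf}. Related classical majorization problems were treated by large deviation estimates in \cite{jensen,mu}.

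Section~\ref{sec:preliminaries} contains the definitions and the basic facts about one-dimensional dichotomies. The decomposition of tensor powers is constructed in Section~\ref{sec:decomposition}. Part (i) is proved in Section~\ref{sec:spectrum}. Section~\ref{sec:rates} proves part (ii) and records its consequences for rates, relative submajorization and error exponents.

\section{Preliminaries}\label{sec:preliminaries}

Hilbert spaces are finite dimensional and logarithms are to base $2$. We use two textbook facts about positive semidefinite matrices \cite{bhatia}. H\"older's inequality states that $\Tr XY\le(\Tr X^\alpha)^{1/\alpha}(\Tr Y^\beta)^{1/\beta}$ for $\alpha,\beta>1$ with $1/\alpha+1/\beta=1$. By Weyl's monotonicity of eigenvalues, $X\le Y$ implies $\Tr X^\alpha\le\Tr Y^\alpha$ for $\alpha>0$.

\subsection{Dichotomies}

The setting is that of \cite{pvw}. A \emph{dichotomy} is a pair $(\rho,\sigma)$ of positive semidefinite operators on a common space, such that $\operatorname{supp}\rho\subseteq\operatorname{supp}\sigma$, and $\rho=0$ only if $\sigma=0$. Two dichotomies are identified when their restrictions to the supports of the second components are unitarily equivalent. For a nonzero dichotomy we therefore always take $\sigma$ to be invertible. Componentwise direct sum and tensor product make the set $\dich$ of dichotomies a commutative semiring with $0=(0,0)$ and $1=(1,1)$.

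\begin{definition}[preorders, spectrum]
We write $(\rho,\sigma)\pge(\rho',\sigma')$ if some completely positive trace-nonincreasing map $T$ satisfies
\begin{equation}\label{eq:preorder}
T(\rho)\ge\rho'\qquad\text{and}\qquad T(\sigma)=\sigma'.
\end{equation}
Let $u$ be the dichotomy $(3,2)$ on $\mathbb{C}$. We write $x\gtrsim y$ if there are nonnegative integers $k_n=o(n)$ such that $u^{k_n}x^n\pge y^n$ for all $n$. The \emph{asymptotic spectrum} $\Delta(\dich,\ple)$ is the set of additive and multiplicative maps $f:\dich\to\RR_{\ge0}$ with $f(1)=1$ such that $x\pge y$ implies $f(x)\ge f(y)$.
\end{definition}

Inequalities in $\dich$ can be chained, added and multiplied: one composes the maps, applies them to the diagonal blocks, or takes their tensor product.

Let $\orders=\{0\}\cup[1,\infty)$. For every $\alpha\ge0$ we put $f_\alpha(0)=0$ and, on nonzero dichotomies,
\begin{equation}\label{eq:falpha}
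f_\alpha(\rho,\sigma)=\begin{cases}
\Tr\left(\sigma^{\frac{1-\alpha}{2\alpha}}\rho\sigma^{\frac{1-\alpha}{2\alpha}}\right)^\alpha & \text{if $\alpha\ge1$,}\\[1ex]
(\Tr\rho)^\alpha(\Tr\sigma)^{1-\alpha} & \text{if $0\le\alpha\le1$.}
\end{cases}
\end{equation}
Each $f_\alpha$ is multiplicative with $f_\alpha(1)=1$, and those with $\alpha\in\orders$ are additive. The functions $f_\alpha=f_1^\alpha f_0^{1-\alpha}$ with $0<\alpha<1$ are auxiliary.

\subsection{Scalars}

We call a nonzero dichotomy on $\mathbb{C}$ a \emph{scalar}, and use the coordinates
\begin{equation}
[t,b]:=(tb,b),\qquad \log[t,b]:=(\log t,\log b)\in\RR^2\qquad(t,b>0).
\end{equation}
Scalars form a group under multiplication, which $\log$ identifies with $(\RR^2,+)$. We have $f_\alpha([t,b])=t^\alpha b$, that is,
\begin{equation}\label{eq:linear}
\log f_\alpha(s)=(\alpha,1)\cdot\log s\qquad\text{for every scalar $s$.}
\end{equation}

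There are two basic ways to compare a scalar with a dichotomy.
\begin{description}
\item[(T)] \emph{Testing.} $[t,b]\ple(\rho,\sigma)$ if and only if there is an operator $0\le\Pi\le I$ with $\Tr\rho\Pi\ge tb$ and $\Tr\sigma\Pi=b$. Indeed, the maps $X\mapsto\Tr X\Pi$ are exactly the completely positive trace-nonincreasing maps into $\mathbb{C}$.
\item[(P)] \emph{Preparation.} If $\rho\le t\sigma$ and $\Tr\sigma\le b$, then $(\rho,\sigma)\ple[t,b]$, by the map $z\mapsto z\sigma/b$.
\end{description}
In particular, a nonzero $x=(\rho,\sigma)$ lies above the scalar $\bar x:=(\Tr\rho,\Tr\sigma)$. The sum $N=(I_N,I_N)$ of $N\ge1$ copies of $1$ satisfies $N\ple[1,N]\ple N$. If $\log s\le\log s'$ coordinatewise, then $s\ple s'$. Note also that both coordinates of $\log u=(\log\frac32,1)$ are positive.

For $\alpha>1$ the next lemma is the usual one-shot strong converse bound \cite{mosonyi}. We include a proof by H\"older's inequality (cf.\ \cite{beigi,cheng}), so that data processing need not be assumed.

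\begin{lemma}\label{lem:test}
If $s$ is a scalar and $s\ple x$, then $f_\alpha(s)\le f_\alpha(x)$ for every $\alpha\ge0$.
\end{lemma}
\begin{proof}
Let $s=[t,b]$, $x=(\rho,\sigma)$, and take $\Pi$ as in (T). For $\alpha\le1$ the claim follows from $tb\le\Tr\rho$ and $b\le\Tr\sigma$.

For $\alpha>1$ let $\beta=\alpha/(\alpha-1)$ and $B=\sigma^{1/\beta}$. The operator $Y=B^{1/2}\Pi B^{1/2}$ has the same eigenvalues as $\Pi^{1/2}B\Pi^{1/2}$. Choose an orthonormal eigenbasis $(e_j)$ of the latter and put $w_j=\Pi^{1/2}e_j$. Since $\|w_j\|\le1$, Jensen's inequality (with the missing weight placed at $0$) gives
\[
\Tr Y^\beta=\sum_j\langle w_j,Bw_j\rangle^\beta\le\sum_j\langle w_j,B^\beta w_j\rangle=\Tr\sigma\Pi=b.
\]
By H\"older's inequality, $tb\le\Tr\rho\Pi=\Tr(B^{-1/2}\rho B^{-1/2}Y)\le f_\alpha(x)^{1/\alpha}b^{1/\beta}$. This rearranges to $t^\alpha b\le f_\alpha(x)$.
\end{proof}

\section{Tensor powers and sums of scalars}\label{sec:decomposition}

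In this section we approximate the powers of a dichotomy from both sides by scalars. We pinch, and then round the likelihood ratio to within a factor of two. All small ratios, including zero, go into a single class, for which the trivial test $\Pi=I$ is good enough.

\begin{proposition}\label{prop:decomposition}
Let $x\in\dich$ be nonzero. For every $n\ge1$ there are a finite nonempty set $S_n$ of scalars and an integer $C_n\ge|S_n|$, with $\log C_n=O(\log(n+1))$, such that
\begin{enumerate}[(i)]
\item\label{it:below} $s\ple x^n$ and $\|\log s\|=O(n)$ for every $s\in S_n$;
\item\label{it:above} $x^n\ple[C_n,1]\sum_{s\in S_n}s$;
\item\label{it:value} $f_\alpha(x)^n\le C_n^{1+\alpha}\max_{s\in S_n}f_\alpha(s)$ for every $\alpha\ge0$.
\end{enumerate}
The implied constants depend only on $x$.
\end{proposition}
\begin{proof}
Let $x=(\rho,\sigma)$ act on a space of dimension $d$, and write $x^n=(\rho_n,\sigma_n)$. Put $\tau=\Tr\rho/\Tr\sigma$ and choose $\mu\ge\tau$ with $\rho\le\mu\sigma$. The operator $\sigma_n$ has $v\le(n+1)^d$ distinct eigenvalues. Let $E_1,\dots,E_v$ be its eigenprojections and $\hat\rho=\sum_iE_i\rho_nE_i$. The pinching inequality $\rho_n\le v\hat\rho$ holds because $\|\sum_i\rho_n^{1/2}E_i\psi\|^2\le v\sum_i\|\rho_n^{1/2}E_i\psi\|^2$ for every vector $\psi$.

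Since $\hat\rho$ commutes with $\sigma_n$ and $\hat\rho\le\mu^n\sigma_n$, the likelihood ratio $L=\hat\rho\sigma_n^{-1}$ commutes with $\sigma_n$ and satisfies $0\le L\le\mu^nI$. Set $t_k=2^k\tau^n$. Let $P_0$ be the spectral projection of $L$ for $[0,2t_0)$, and for $k\ge1$ let $P_k$ be the one for $[t_k,2t_k)$. These projections sum to $I$, commute with every $E_i$, and vanish for $k>n\log(\mu/\tau)$. With $C_n=2(n+1)^d+\lceil n\log(\mu/\tau)\rceil$ we have
\begin{equation}\label{eq:rounding}
\rho_n\le vL\sigma_n\le C_n\sum_{k\ge0}t_k\sigma_nP_k.
\end{equation}
Let $S_n$ consist of
\[
s_0=[t_0,\Tr\sigma_n]=\bar x^n\qquad\text{and}\qquad s_k=[t_k,\Tr\sigma_nP_k]\quad(k\ge1,\ P_k\ne0).
\]
Then $|S_n|\le C_n$.

\ref{it:below}: We know that $s_0\ple x^n$. For $k\ge1$ apply (T) with $\Pi=P_k$, using $\Tr\rho_nP_k=\Tr\hat\rho P_k\ge t_k\Tr\sigma_nP_k$. Every $[t,b]\in S_n$ satisfies $\tau^n\le t\le\mu^n$ and $\lambda_{\min}(\sigma)^n\le b\le(\Tr\sigma)^n$, which gives the bound on $\log s$.

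\ref{it:above}: By \eqref{eq:rounding}, the identity map shows that $x^n\ple[C_n,1]\sum_k(t_k\sigma_nP_k,\sigma_nP_k)$, where the sum is taken in $\dich$ over those $k$ with $P_k\neq0$. The $k$th summand lies below $s_k$ by (P).

\ref{it:value}: For $\alpha\le1$ we have $f_\alpha(x)^n=f_\alpha(s_0)$. For $\alpha>1$, multiply \eqref{eq:rounding} from both sides by $\sigma_n^{(1-\alpha)/(2\alpha)}$ and use Weyl's monotonicity:
\[
f_\alpha(x)^n\le\Tr\Bigl(C_n\sum_kt_k\sigma_n^{1/\alpha}P_k\Bigr)^\alpha=C_n^\alpha\sum_kt_k^\alpha\Tr\sigma_nP_k\le C_n^\alpha\sum_{s\in S_n}f_\alpha(s).
\]
The last sum has at most $C_n$ terms.
\end{proof}

\section{Spectral points}\label{sec:spectrum}

The decomposition shows both that the functions $f_\alpha$ are monotone and that there are no other candidates.

\begin{theorem}\label{thm:spectrum}
$\Delta(\dich,\ple)=\{f_\alpha\mid\alpha\in\{0\}\cup[1,\infty)\}$.
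\end{theorem}
\begin{proof}
For $\alpha\in\orders$, only the monotonicity of $f_\alpha$ remains to be shown. Let $0\ne y\ple x$, and take $S_n,C_n$ from Proposition~\ref{prop:decomposition} applied to $y$. Every $s\in S_n$ satisfies $s\ple y^n\ple x^n$, so Lemma~\ref{lem:test} gives
\[
f_\alpha(y)^n\le C_n^{1+\alpha}\max_{s\in S_n}f_\alpha(s)\le C_n^{1+\alpha}f_\alpha(x)^n.
\]
As $C_n^{1/n}\to1$, it follows that $f_\alpha(y)\le f_\alpha(x)$.

Conversely, let $f\in\Delta(\dich,\ple)$. Scalars are invertible, so $f$ is positive on them. As a function of $\log s\in\RR^2$, the quantity $\log f(s)$ is additive and nondecreasing in each coordinate, hence linear. Thus $f([t,b])=t^\alpha b^\gamma$ for some $\alpha,\gamma\ge0$. From $2\ple[1,2]\ple2$ we get $\gamma=1$, so $f=f_\alpha$ on scalars. From $(3,3)\ple(2,1)+(1,2)$, which is (T) with $\Pi=I$, we get $3\le2^\alpha+2^{1-\alpha}$. The right hand side is strictly convex and equals $3$ at $\alpha=0$ and $\alpha=1$, so $\alpha\in\orders$.

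Now let $x\ne0$, take $S_n,C_n$ for $x$, and put $M_n=\max_{s\in S_n}f_\alpha(s)$. Applying $f$ to parts \ref{it:below} and \ref{it:above} of Proposition~\ref{prop:decomposition} yields
\[
M_n\le f(x)^n\le C_n^{1+\alpha}M_n.
\]
Hence $f(x)=\lim_nM_n^{1/n}$. The same argument applies to the spectral point $f_\alpha$, so $f(x)=f_\alpha(x)$. Finally, $f(0)=0$ by additivity.
\end{proof}

\section{Asymptotic pair transformations}\label{sec:rates}

We first treat scalar targets. These are reached by dividing the $n$ copies into blocks and applying one of at most three tests to each block.

\begin{proposition}\label{prop:scalartarget}
Let $x\in\dich$ be nonzero. There are nonnegative integers $\ell_n=O(\sqrt{n\log(n+1)})$ such that, for every $n\ge1$ and every scalar $s$,
\[
\bigl(\forall\alpha\ge0:f_\alpha(s)\le f_\alpha(x)^n\bigr)\implies s\ple u^{\ell_n}x^n.
\]
\end{proposition}
\begin{proof}
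Let $m=\lceil\sqrt{n\log(n+1)}\rceil$ and take $S_m,C_m$ from Proposition~\ref{prop:decomposition}. Let $K\subseteq\RR^2$ be the convex hull of $\log S_m$, and put
\[
z=\frac mn\log s-(\log C_m,\log C_m).
\]
By \eqref{eq:linear}, the hypothesis on $s$, and Proposition~\ref{prop:decomposition}\ref{it:value}, every $\alpha\ge0$ satisfies
\begin{equation}\label{eq:support}
(\alpha,1)\cdot z\le m\log f_\alpha(x)-(1+\alpha)\log C_m\le\max_{w\in K}\,(\alpha,1)\cdot w.
\end{equation}
It follows that $z$ lies in the closed convex set $K-\RR_{\ge0}^2$. Otherwise a line would strictly separate $z$ from this set, giving a vector $a$, necessarily in $\RR_{\ge0}^2$, with $a\cdot z>\max_{w\in K}a\cdot w$. After slightly increasing the second coordinate of $a$ and rescaling, this contradicts \eqref{eq:support}.

Every point of the polygon $K$ is a convex combination of at most three of its vertices. Hence there are $s^{(1)},s^{(2)},s^{(3)}\in S_m$ and a probability vector $(p_1,p_2,p_3)$ such that $z\le\sum_ip_i\log s^{(i)}$ coordinatewise. Let $n_i=\lfloor p_in/m\rfloor$ and $j=n-m\sum_in_i$, so that $0\le j<3m$. Since $s^{(i)}\ple x^m$ and $\bar x\ple x$, we have
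\[
s':=\bar x^{\,j}\prod_{i=1}^3\bigl(s^{(i)}\bigr)^{n_i}\ple x^n.
\]
Moreover, coordinatewise,
\[
\log s-\log s'\le\frac nm(\log C_m,\log C_m)+\sum_{i=1}^3\Bigl(\frac{p_in}{m}-n_i\Bigr)\log s^{(i)}-j\log\bar x.
\]
The right hand side is $O(\frac nm\log(m+1)+m)=O(\sqrt{n\log(n+1)})$, with constants depending only on $x$. It is therefore at most $\ell_n\log u$ for an integer $\ell_n\ge0$ of this order that does not depend on $s$. Thus $s\ple u^{\ell_n}s'\ple u^{\ell_n}x^n$.
\end{proof}

A general target is now assembled from its scalar pieces.

\begin{theorem}\label{thm:asymptotic}
For $x,y\in\dich$,
\[
x\gtrsim y\iff\forall\alpha\in\{0\}\cup[1,\infty):f_\alpha(x)\ge f_\alpha(y).
\]
In this case $u^{k_n}x^n\pge y^n$ holds for all $n$ with $k_n=O(\sqrt{n\log(n+1)})$, where the constant depends on $x$ and $y$.
\end{theorem}
\begin{proof}
If $x\gtrsim y$ and $\alpha\in\orders$, then $f_\alpha(u)^{k_n}f_\alpha(x)^n\ge f_\alpha(y)^n$ by Theorem~\ref{thm:spectrum}. Take $n$th roots and let $n\to\infty$.

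For the converse we may assume $y\ne0$, as otherwise the zero map suffices. Then $x\ne0$ as well. By \eqref{eq:falpha}, the inequalities for $\alpha=0$ and $\alpha=1$ imply those for $0<\alpha<1$. Take $S_n,C_n$ from Proposition~\ref{prop:decomposition} applied to $y$. By Lemma~\ref{lem:test}, each $s\in S_n$ satisfies $f_\alpha(s)\le f_\alpha(y)^n\le f_\alpha(x)^n$ for all $\alpha\ge0$, so $s\ple u^{\ell_n}x^n$ by Proposition~\ref{prop:scalartarget}. Using $|S_n|\ple[1,C_n]$, we obtain
\begin{equation}\label{eq:assemble}
y^n\ple[C_n,1]\sum_{s\in S_n}s\ple[C_n,1]\,|S_n|\,u^{\ell_n}x^n\ple[C_n,C_n]\,u^{\ell_n}x^n\ple u^{k_n}x^n
\end{equation}
with $k_n=\ell_n+\lceil\log C_n/\log\frac32\rceil$.
\end{proof}

This completes the proof of the main result. We close by deducing the other forms in which it is used in \cite{pvw}.

\subsection{Rates}

\begin{corollary}
Let $x,y\in\dich$ be nonzero and $\kappa>0$. There is a sequence $k_n=o(n)$ with $u^{k_n}x^n\pge y^{\lceil\kappa n\rceil}$ for all $n$ if and only if $f_\alpha(x)\ge f_\alpha(y)^\kappa$ for all $\alpha\in\orders$.
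\end{corollary}
\begin{proof}
Necessity follows by applying $f_\alpha$. For sufficiency, use (P) to choose $c\in\mathbb{N}$ with $y\ple u^c$. Since $f_\alpha(u)\ge1$, we have $f_\alpha(y)^{\lceil\kappa n\rceil}\le f_\alpha(u)^cf_\alpha(x)^n$ for $\alpha\in\orders$, and hence for all $\alpha\ge0$. Thus Proposition~\ref{prop:scalartarget} applies to $u^{-c}s$ for every scalar $s$ in the decomposition of $y^{\lceil\kappa n\rceil}$, and we conclude as in \eqref{eq:assemble}.
\end{proof}

\subsection{Relative submajorization}

Relative submajorization in the sense of \cite{renes}, denoted here by $\sge$, is obtained by weakening the equality in \eqref{eq:preorder} to $T(\sigma)\le\sigma'$. The only effect is that the order $\alpha=0$ disappears. The first statement below is the axiomatic characterization of the sandwiched quasi-entropies given in \cite{pvw}.

\begin{corollary}
The semiring homomorphisms $\dich\to\RR_{\ge0}$ that are monotone for $\sge$ are exactly the $f_\alpha$ with $\alpha\ge1$. For $x,y\in\dich$, there is a sequence $k_n=o(n)$ with $u^{k_n}x^n\sge y^n$ for all $n$ if and only if $f_\alpha(x)\ge f_\alpha(y)$ for all $\alpha\ge1$.
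\end{corollary}
\begin{proof}
Comparisons involving $0$ are trivial, so let $x=(\rho,\sigma)$ and $y=(\rho',\sigma')$ be nonzero. Add one dimension to $x$ to form $x_+=(\rho\oplus0,\sigma\oplus\Tr\sigma')$. Then $x\sge x_+$ by the embedding, $f_0(x_+)\ge f_0(y)$, and $f_\alpha(x_+)=f_\alpha(x)$ for $\alpha\ge1$.

If $T$ witnesses $x\sge y$, then $x_+\pge y$ by the map that discards the off-diagonal blocks and sends $X\oplus z$ to $T(X)+z(\sigma'-T(\sigma))/\Tr\sigma'$. So $f_\alpha$ is monotone for $\sge$ when $\alpha\ge1$. As $\pge$ implies $\sge$, Theorem~\ref{thm:spectrum} leaves $f_0$ as the only other candidate, and $(1,1)\sge(1,2)$ excludes it.

In the second statement, necessity follows from monotonicity. If the inequalities hold, then $x_+\gtrsim y$ by Theorem~\ref{thm:asymptotic}, and so $u^{k_n}x^n\sge u^{k_n}x_+^n\pge y^n$.
\end{proof}

\subsection{Strong converse exponents}

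Let $(\rho,\sigma)$ and $(\rho',\sigma')$ be dichotomies in which all four operators have unit trace, and let $R,r\ge0$. Write $\widetilde D_\alpha=\frac1{\alpha-1}\log f_\alpha$ for the sandwiched R\'enyi divergence of order $\alpha>1$. For the target $(2^{-R}\rho',2^{-r}\sigma')$, the conditions of Theorem~\ref{thm:asymptotic} at $\alpha=0$ and $\alpha=1$ hold automatically. The remaining ones say that $(\rho,\sigma)\gtrsim(2^{-R}\rho',2^{-r}\sigma')$ if and only if
\[
R\ge\sup_{\alpha>1}\frac{\alpha-1}{\alpha}\left[r-\widetilde D_\alpha(\rho\|\sigma)+\widetilde D_\alpha(\rho'\|\sigma')\right].
\]
When $(\rho',\sigma')=(1,1)$, this inequality and (T) provide tests $\Pi_n$ with $\Tr\sigma^{\otimes n}\Pi_n\le2^{-rn}$ and $\Tr\rho^{\otimes n}\Pi_n\ge2^{-Rn-o(n)}$. Conversely, the existence of such tests implies the inequality by Lemma~\ref{lem:test}. This recovers the strong converse exponent of quantum hypothesis testing \cite{mosonyi}.

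\end{document}
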